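# NEAREST-NEIGHBOR CLASSIFICATION OF INDEPENDENT BINARY PATTERNS CAN BE ALMOST ALWAYS WRONG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider two equally likely classes of binary patterns, with independent components within each class and $N$ samples from each. We ask whether the Fix-Hodges $K$-nearest-neighbor rule must do at least as well as a coin toss.

For Hamming distance, the answer depends on the weights that the components carry in the Bayes rule. If all nonzero weights have the same magnitude, the error probability is at most $1/2$ for every dimension, every $N$ and every $K$. If any two different magnitudes are permitted, the error probability can tend to one while the Bayes error tends to zero. The examples are sparse. They repeat a fixed set of components many times, with $N$ exponential in the number of repetitions.

For each $\delta\in(0,1)$, one such example defeats the Hamming, Jaccard, Dice, cosine and inner-product rules together, for all $K\le N^{1-\delta}$. If mismatches are charged by a fixed positive function of the magnitude of the weight, only a proportional charge keeps the limiting error for $K=1$ at or below $1/2$ on all repeated problems. For Hamming distance and $K=1$, the worst-case error is $1/2$ when $N=1$, exceeds $1/2$ for every $N\ge2$, and approaches one at a polynomial rate.

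## Section I

## INTRODUCTION

### 1.1 INDEPENDENT BINARY PATTERNS

A pattern $x\in\{0,1\}^n$ is drawn from one of two equally likely classes. Within each class its components are independent. Component $i$ equals 1 with probability $\alpha_i$ in class 1 and $\beta_i$ in class 2, where $0<\alpha_i,\beta_i<1$. We call the resulting pair of distributions $P_1,P_2$ a *problem*. Its Bayes rule is linear, since

$$\log\frac{P_1(x)}{P_2(x)}=\text{const}+\sum_i w_ix_i,\qquad w_i=\log\frac{\alpha_i(1-\beta_i)}{\beta_i(1-\alpha_i)}. \tag{1}$$

We call $w_i$ the *weight* of component $i$.

The Fix-Hodges rule [8] is given $N$ independent samples from each class and a distance

$$d(z,x)=\sum_i v_i|z_i-x_i|$$

with positive *costs* $v_i$. Hamming distance has all $v_i=1$. The $K$ samples nearest to a test pattern $z$ are its *neighbors*, and they classify it by majority vote. Ties in distance or in the vote are broken uniformly at random.

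Let $g(z)$ be the probability that $z$ is assigned to class 1, and let $E_c$ denote expectation over $z$ from class $c$. The error probability is

$$P_e=\tfrac12-\tfrac12\,(E_1g-E_2g). \tag{2}$$

The *$L$-fold repetition* of a problem replaces each component by $L$ independent components with the same probabilities and cost. If $P_1\ne P_2$, its Bayes error decreases exponentially in $L$, by the Bhattacharyya bound.

### 1.2 FINITE-SAMPLE PERFORMANCE

Abend [1, Section 2.2] derived the error probability for $K=1$, Hamming distance and identically distributed components. His answer is a nested sum of binomial terms, which he found impractical to evaluate. We ask a cruder question about the same rule, allowing the components to differ: *is $P_e\le 1/2$?*

For a fixed problem, $K=1$ and $N\to\infty$, the error is at most twice the Bayes error (Cover and Hart [4]). For fixed $N$ and growing dimension, Hall, Marron and Neeman [9] showed that the rule may assign everything to the less dispersed class. That gives error $1/2$, and several corrections for scale are available [12].

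Performance below chance is known in other settings. Kowalczyk and Chapelle [11] analyze it under the name anti-learning, for symmetric configurations in which each point is closer to the other class than to its own. Bleakley and Ramdas [3] give two distributions on the line for which the rule with $N=1$ has error about $0.508$. We know of no earlier example with independent binary components and $P_e>1/2$.

We use samples whose size is exponential in the dimension. Nearest distances in this regime are studied in lossy source coding (Dembo and Kontoyiannis [5]) and in kernel density estimation (Biroli and Mézard [2]). The description of those distances in Section 4.3 comes from this literature.

### 1.3 SCOPE OF THIS WORK

Section II proves $P_e\le1/2$ for Hamming distance when the nonzero weights have equal magnitude. This covers Abend's model for arbitrary $\alpha$ and $\beta$. Section III determines what the rule decides on repetitions of sufficiently sparse problems.

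Section IV uses this to construct problems on which both classes are almost always misclassified. It also identifies the costs that prevent this on repeated problems when $K=1$. Section V bounds the worst-case error for each $N$, for Hamming distance and $K=1$. Section VI lists conclusions.

## Section II

## COMPONENTS OF EQUAL WEIGHT

### 2.1 THE DISTRIBUTION OF THE DISTANCE

Fix a pattern $z$ and a set of $m$ components. Let $f_b(d)$ be the probability that a pattern from class $b$ differs from $z$ in exactly $d$ of them.

**Lemma.** *If these components have $|w_j|\le w$, then for $0\le d<m$,*

$$e^{-w}\le\frac{f_1(d+1)/f_2(d+1)}{f_1(d)/f_2(d)}\le e^{w}. \tag{3}$$

*Proof.* Let $o_b$ be the vector of the odds of a mismatch in class $b$. Then $f_b(d)$ is a constant multiple of $\sigma_d(o_b)$, where $\sigma_d$ is the $d$th elementary symmetric function.

The ratio $\sigma_{d+1}/\sigma_d$ is homogeneous of degree one. As a function of a single variable $o$, it equals
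$$\frac{A_{d+1}+oA_d}{A_d+oA_{d-1}},$$
where the $A$'s are elementary symmetric functions of the other variables. Newton's inequalities [10, Section 2.22] give $A_d^2\ge A_{d-1}A_{d+1}$. Hence the ratio is nondecreasing in each variable. Since $e^{-w}o_2\le o_1\le e^{w}o_2$ componentwise, (3) follows. ∎

### 2.2 THE EXCHANGE OF NEIGHBORS

**Theorem 1.** *If all nonzero weights have the same magnitude, the rule with Hamming distance has $P_e\le1/2$ for all $n$, $N$ and $K$.*

*Proof.* By complementing components, we may assume that every weight is $0$ or $w>0$. It suffices to show that $g$ is nondecreasing in $z_i$ when $w_i=w$. Changing the law of $z$ from $P_2$ to $P_1$, one component at a time, then gives $E_1g\ge E_2g$.

Fix the other components of $z$. Describe each sample by a triple $(\xi,D,U)$. Here $\xi$ is its $i$th component, $D$ is its distance from $z$ on the other components, and $U$ is an independent uniform variable on $(0,1)$. Order the samples by
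$$D+U+s\xi .$$
For $s=1$ this is the order used by the rule when $z_i=0$. For $s=-1$ it is the order used when $z_i=1$.

Let $s$ fall from $1$ to $-1$. Almost surely, the order changes by finitely many adjacent transpositions, one at a time. In each of them a triple $T=(1,d,u)$ overtakes a triple $T'=(0,d',u')$. This requires $|d+u-d'-u'|<1$, and therefore $|d-d'|\le1$.

Let $\phi(q)$ be the probability of deciding for class 1 when $q$ neighbors belong to it. This function is nondecreasing. A transposition changes the vote only if the two samples come from different classes and exactly $K-1$ other samples precede them. If exactly $K-1$ do, of which $q$ are from class 1, put $\Delta=\phi(q+1)-\phi(q)$. Otherwise put $\Delta=0$.

Thus $\Delta\ge0$, and $\Delta$ depends only on $T$, $T'$ and the remaining samples. The value of $\phi$ rises by $\Delta$ if $T$ belongs to the class 1 sample, and falls by $\Delta$ if it belongs to the class 2 sample.

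Consequently the change in $g$ is a sum over the $N^2$ pairs of samples from different classes. Each term is obtained by averaging over the remaining samples and integrating, over all $T,T'$ that cross, the quantity

$$\Delta\,\big[\alpha_i(1-\beta_i)f_1(d)f_2(d')-\beta_i(1-\alpha_i)f_2(d)f_1(d')\big].$$

Here $f_b$ refers to the components other than $i$. The bracket is nonnegative when $e^{w}f_1(d)/f_2(d)\ge f_1(d')/f_2(d')$. This holds by (3), since $|d-d'|\le1$. ∎

## Section III

## SPARSE PATTERNS

### 3.1 THE LIMITING DECISION FUNCTION

A *design* consists of positive numbers $t_j,v_j,a_{1j},a_{2j}$, for groups $j=1,\dots,J$, with

$$t_1/v_1<\dots<t_J/v_J .$$

Given a large number $W$, put $m_j=\lceil e^{t_jW}\rceil$. Form the problem that has $m_j$ components in group $j$, each with cost $v_j$ and with odds $a_{bj}/m_j$ of being 1 in class $b$. We also allow a second convention, in which $a_{bj}/m_j$ is the probability rather than the odds. Write

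$$w_j=\log(a_{1j}/a_{2j}),\qquad \mu_b=\sum_j a_{bj},\qquad \rho_b=\sum_j t_ja_{bj}.$$

Under the first convention, $w_j$ is exactly the weight in group $j$.

For a class $c$ and $0<\rho<\rho_c$, let $u=u^c(\rho)$ be the vector obtained by filling the groups in order until $\sum_jt_ju_j=\rho$. That is, for some index $p$,
$$u_j=a_{cj}\ \ (j<p),\qquad 0\le u_p\le a_{cp},\qquad u_j=0\ \ (j>p).$$
Define the continuous function

$$S_c(\rho)=\sum_j w_j\,u_j^c(\rho)-(\mu_1-\mu_2). \tag{4}$$

Informally, a neighbor of $z$ is an incomplete copy of $z$. It reproduces the ones of $z$ in the early groups, as far as the sample size permits, and has few others. In the $L$-fold repetition, its log likelihood ratio is about $LS_c(\rho)$. This need not have the same sign as the log likelihood ratio of $z$.

We shall also treat rules that rank samples by a similarity. Call a similarity *monotone* if, for fixed $z\neq0$, it has these properties:

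- It depends only on the number of ones that $x$ shares with $z$ and the number of ones of $x$ outside $z$.
- It is strictly increasing in the first number and nonincreasing in the second.

Negative Hamming distance, the inner product, and the Jaccard, Dice and cosine coefficients are all monotone. (The cosine is taken to be zero at $x=0$.)

**Proposition.** *Fix a design, a class $c$, and a compact interval $I\subset(0,\rho_c)$ on which $S_c$ has no zero. For every sufficiently large $W$ there is $\gamma>0$ with the following property. Let $L$ be sufficiently large, let $(\log N)/(WL)\in I$, and draw $z$ from class $c$ of the $L$-fold repetition. Then, with probability at least $1-e^{-\gamma L}$:*

*(i) For every $K$ with $\log(N/K)/(WL)\in I$, however ties are broken, a strict majority of the neighbors belong to class 1 if $S_c>0$ on $I$, and to class 2 if $S_c<0$ on $I$.*

*(ii) If all $v_j=1$ and $\mu_1=\mu_2$, the same is true for every monotone similarity.*

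### 3.2 DERIVATION

Put $\eta=W^{-1/2}$ and $\varepsilon=1/\min_jm_j$, so that $W^4\varepsilon\le\eta$ for large $W$. Constants in $O(\cdot)$ depend only on the design and $I$. We take $W$ large first, and then $L$.

Call an event *likely* if its complement has probability exponentially small in $L$, at a rate that may depend on $W$. We shall intersect only polynomially many likely events, with a common rate.

Under either convention the odds are $o_{bj}=(a_{bj}/m_j)(1+O(\varepsilon))$. If $x$ has $|x|_j$ ones in group $j$, then

$$P_b(x)=Z_b^{-1}\prod_jo_{bj}^{|x|_j},\qquad \log Z_b=L\mu_b+O(\varepsilon L),\qquad \log o_{bj}=-t_jW+O(1). \tag{5}$$

**Cells.** By Chernoff's bound, it is likely that $\big||z|_j-La_{cj}\big|\le\eta L$ for all $j$. Fix such a $z$.

For a pattern $x$, let $k_j$ count the ones it shares with $z$ in group $j$, and let $l$ be the total cost of its ones outside $z$. Then
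$$d(z,x)=\text{const}-\sum_jv_jk_j+l .$$
The patterns with given $(k,l)$ form a *cell*, whose probability in class $b$ we denote by $\pi_b(k,l)$. The number of cells is polynomial in $L$.

It suffices to treat $K_0\le K\le2K_0$, where $K_0$ is a power of two and $\rho=\log(N/K_0)/(WL)$ lies in $I$. There are $O(WL)$ such ranges. Write $u=u^c(\rho)$.

**Two counts.** Put $k_j^0=\lfloor L\max(u_j-\eta,0)\rfloor$. Then $k_j^0\le|z|_j$. For large $W$ some $u_j$ exceeds $\eta$, so that $\sum_jt_jk_j^0\le L(\rho-\eta\min_jt_j)$. By (5),

$$N\pi_1(k^0,0)\ge K_0\exp\big(L\sqrt W\min_jt_j-O(L)\big)\ge K_0e^L .$$

By Chebyshev's inequality, it is likely that

(a) the cell $(k^0,0)$ contains at least $2K_0$ samples.

Call a pattern *exceptional* if $\sum_jt_jk_j>L(\rho+\eta)$. The ones of $z$ have $e^{O(L)}$ subsets. By (5) and a union bound over them, a sample from either class is exceptional with probability at most $\exp(-WL(\rho+\eta)+O(L))$. The expected number of exceptional samples is therefore at most $K_0e^{-L}$. By Markov's inequality, it is likely that

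(b) fewer than $K_0/4$ samples are exceptional.

**Location of the neighbors.** By (a), every neighbor satisfies $\sum_jv_jk_j-l\ge\sum_jv_jk_j^0$. With $y_j=k_j-Lu_j$ and $r=v_p/t_p$, this gives

$$\sum_{j\ne p}(v_j-rt_j)\,y_j\;+\;r\sum_jt_jy_j\;-\;l\;\ge\;-O(\eta L). \tag{6}$$

For $j<p$, the coefficient $v_j-rt_j$ is positive and $y_j\le\eta L$. For $j>p$, it is negative and $y_j\ge0$. If the neighbor is not exceptional, then $\sum_jt_jy_j\le\eta L$.

Thus each of the $J+1$ terms in (6) is at most $O(\eta L)$. It follows that each is $O(\eta L)$ in absolute value. Hence

$$k_j=Lu_j+O(\eta L)\quad\text{for all }j,\qquad l=O(\eta L). \tag{7}$$

Call the nonempty cells satisfying (7) *central*.

**Comparison of the classes.** Suppose that $S_c\ge S_0>0$ on $I$; the negative case is symmetric. By (5) and (7), every pattern in a central cell has log likelihood ratio $LS_c(\rho)+O(\eta L)$. For large $W$, therefore,

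$$\pi_1(k,l)\ge e^{3S_0L/4}\,\pi_2(k,l). \tag{8}$$

Let $k^+$ be $k$ with $k_J$ increased by one. On $I$, the difference $a_{cJ}-u_J$ is bounded away from zero. Hence $k_J<|z|_J$ in every central cell, and for large $L$,

$$\frac{\pi_1(k^+,l)}{\pi_1(k,l)}=o_{1J}\,\frac{|z|_J-k_J}{k_J+1}\ge e^{-S_0L/4}.$$

Let $X$ count the class 1 samples in $(k^+,l)$, and let $Y$ count the class 2 samples in $(k,l)$. Both are binomial, and we have shown that $EY\le e^{-S_0L/2}EX$.

If $EX\le e^{S_0L/4}$, then $Y=0$ except with probability at most $e^{-S_0L/4}$. Otherwise, $X\ge EX/2$ except with probability at most $4/EX$, and $Y\le EX/6$ except with probability at most $6e^{-S_0L/2}$. So it is likely that

(c) $X\ge3Y$ for every central cell.

**The vote.** If a central cell $(k,l)$ contains a neighbor, then every sample in $(k^+,l)$ is strictly closer and is also a neighbor. The map $(k,l)\mapsto(k^+,l)$ is one-to-one. If $Q_b$ neighbors belong to class $b$, then (b) and (c) give
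$$Q_2<K/4+Q_1/3 .$$
Since $Q_1+Q_2=K$, we obtain $Q_2<7K/16$. This proves (i).

**Monotone similarities.** Now let all $v_j=1$ and $\mu_1=\mu_2=\mu$. A sample has more than $W^2L$ ones with probability at most
$$e^{-W^2L}E\exp\Big(\sum_j|x|_j\Big)=e^{-W^2L+O(L)}.$$
Since $N=e^{O(WL)}$, it is likely that every sample has $l\le W^2L$.

By (a), under any monotone similarity every neighbor has $\sum_jk_j\ge\sum_jk_j^0$. Thus (6) holds with the term $l$ omitted, and the first part of (7) follows for nonexceptional neighbors. Call a cell central if it satisfies that part of (7) and has $l\le W^2L$.

We check (8) for these cells. We have
$$\pi_b(k,l)=\pi_b(k,0)\,\sigma_l^{(b)},$$
where $\sigma_l^{(b)}$ is the elementary symmetric function of the class $b$ odds outside $z$. These odds are each $O(\varepsilon)$, and their sum is $L\mu(1+O(\varepsilon))$. Extending each $l$-element set by one element in every possible way gives

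$$(l+1)\,\sigma^{(b)}_{l+1}=\sigma_l^{(b)}\,L\mu\,\big(1+O(W^2\varepsilon)\big),\qquad l\le W^2L .$$

Hence $\sigma_l^{(1)}/\sigma_l^{(2)}=\exp(O(W^4\varepsilon L))=e^{O(\eta L)}$, and (8) holds as before.

The proof of (c) and the count of the vote are unchanged. None of the events used depends on the similarity. This proves (ii). ∎

## Section IV

## COMPONENTS OF UNEQUAL WEIGHT

### 4.1 TWO WEIGHTS

**Theorem 2.** *Let $w,v,w',v'$ be positive, with $w/v\ne w'/v'$. There is a problem in which each component has either weight $\pm w$ and cost $v$, or weight $\pm w'$ and cost $v'$, and there are constants $R,\kappa,\gamma>0$, such that the following holds. For all large $N$, on the $\lceil(\log N)/R\rceil$-fold repetition, the Bayes error is at most $N^{-\gamma}$, while*

$$P_e\ge1-N^{-\gamma}\qquad\text{for every }K\le N^{\kappa},$$

*however ties are broken.*

*Proof.* Assume $w/v<w'/v'$. Choose $\tau>1$ with $w'/(\tau v')>w/v$. Fix $\rho\in(v,ve^w)$, and put $u=(\rho-v)/(\tau v')$ and $M=u+1$. Use the following design, under the first convention, with $h>0$ to be chosen.

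| $j$ | $v_j$ | $t_j$ | $a_{1j}$ | $a_{2j}$ | weight |
|---|---|---|---|---|---|
| 1 | $v$ | $v$ | $e^w$ | $1$ | $w$ |
| 2 | $v'$ | $\tau v'$ | $Me^{w'}$ | $M$ | $w'$ |
| 3 | $v$ | $2\tau v$ | $h$ | $he^w$ | $-w$ |

Here $u^1(\rho)=(\rho/v,0,0)$ and $u^2(\rho)=(1,u,0)$. With $\theta=\mu_1-\mu_2$, equation (4) gives
$$S_1(\rho)=\rho w/v-\theta,\qquad S_2(\rho)=w+uw'-\theta .$$
Therefore
$$S_2(\rho)-S_1(\rho)=(\rho-v)\Big(\frac{w'}{\tau v'}-\frac wv\Big)>0 .$$

Now
$$\theta=(e^w-1)+M(e^{w'}-1)-h(e^w-1).$$
This exceeds $w+uw'$ at $h=0$ and decreases to $-\infty$. We can therefore choose $h>0$ so that $S_1(\rho)<0<S_2(\rho)$. These inequalities persist on an interval $I=[\rho_-,\rho_+]$ about $\rho$, and both signs are the wrong ones.

Fix $W$ so that the Proposition applies to both classes. Put $R=\rho_+W$ and $\kappa=(1-\rho_-/\rho_+)/2$. With $L=\lceil(\log N)/R\rceil$ and $N$ large, we have $\log(N/K)/(WL)\in I$ for all $1\le K\le N^\kappa$. Both $1-P_e$ and the Bayes error are then exponentially small in $L$. ∎

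Take $v=v'=1$. Theorems 1 and 2 then give an exact alternative for Hamming distance. Over all problems whose weights have magnitudes in a prescribed nonempty set of positive numbers, and over all $N$ and $K$, **the supremum of $P_e$ is $1/2$ if the set has one element, and $1$ otherwise.** It does not matter how close two different magnitudes are.

### 4.2 OTHER SIMILARITIES AND MANY NEIGHBORS

The preceding example uses a difference between the mean numbers of ones in the two classes. With more widely spread weights this difference can be removed, and the failure extends to nearly all values of $K$ on the logarithmic scale.

**Theorem 3.** *For every $\delta\in(0,1)$ there is a problem whose classes have the same expected number of ones, and there are $R,\gamma>0$, such that the following holds for all large $N$. On the $\lceil(\log N)/R\rceil$-fold repetition, the Bayes error is at most $N^{-\gamma}$. With probability at least $1-N^{-\gamma}$, the test pattern is misclassified simultaneously for every monotone similarity, every $K\le N^{1-\delta}$, and every way of breaking ties.*

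*Proof.* Put $q=\delta/4$, $h=\log_2(1/q)$ and $M=q^{-4/q}$. Use the following design, with unit costs, under the second convention.

| $j$ | $t_j$ | $a_{1j}$ | $a_{2j}$ |
|---|---|---|---|
| 1 | $q/(2h)$ | $h$ | $2h$ |
| 2 | $1$ | $1$ | $q$ |
| 3 | $2$ | $M$ | $1$ |
| 4 | $3$ | $h+q$ | $M$ |

The expected numbers of ones are $\mu_1=\mu_2=2h+q+1+M$. For $\rho\in I=[3q,1]$,

$$u^1(\rho)=(h,\ \rho-q/2,\ 0,\ 0),\qquad u^2(\rho)=(2h,\ q,\ (\rho-2q)/2,\ 0).$$

Hence

$$S_1(\rho)=\Big(\rho-\frac q2-1\Big)\log\frac1q<0,\qquad S_2(\rho)=\Big(q-2+\frac{2(\rho-2q)}{q}\Big)\log\frac1q>0 .$$

Fix $W$ so that the Proposition applies to both classes. Take $R=W$ and $L=\lceil(\log N)/W\rceil$. For large $N$, every $K\le N^{1-\delta}$ has $\log(N/K)/(WL)\in I$. Part (ii) of the Proposition completes the proof. ∎

Because the conclusion is simultaneous, it also covers a choice among these similarities and values of $K$ made from the data.

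### 4.3 COSTS PROPORTIONAL TO THE WEIGHTS

Theorem 2 does not apply when the costs are proportional to the magnitudes of the weights. In that case the failure disappears.

**Theorem 4.** *Fix a problem with nonzero weights and costs $v_i=|w_i|$, and let $K=1$. For any sample sizes $N=N(L)$, the $L$-fold repetitions satisfy $\limsup_{L\to\infty}P_e\le1/2$.*

*Proof.* Passing to a subsequence, suppose that $(\log N)/L\to R\in[0,\infty]$. It suffices to find one class that is classified correctly with probability tending to one. By complementing components, assume $\alpha_i>\beta_i$. The log odds $h_{bi}$ of a one in class $b$ then satisfy $h_{1i}=h_{2i}+v_i$.

Suppose that the fraction of ones among the $L$ copies of component $i$ in $z$ tends to $s_i\in(0,1)$. By the law of large numbers, $s=\alpha$ in class 1 and $s=\beta$ in class 2. For $x$ from class $b$, the quantity $L^{-1}\log Ee^{-\lambda d(z,x)}$ tends to

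$$\Lambda_b(s,\lambda)=\sum_i\Big[s_i\log\big(e^{h_{bi}}+e^{-\lambda v_i}\big)+(1-s_i)\log\big(1+e^{h_{bi}-\lambda v_i}\big)-\log\big(1+e^{h_{bi}}\big)\Big].$$

This limit is finite and differentiable for all real $\lambda$. The Gärtner-Ellis theorem [6, Theorem 2.3.6] therefore gives, for $D>0$,

$$P_b\{d(z,x)\le LD\}=e^{-LI_b(s,D)+o(L)},\qquad I_b(s,D)=\sup_{\lambda\ge0}\,[-\lambda D-\Lambda_b(s,\lambda)].$$

As $D$ runs from zero to the limiting mean of $d/L$, the function $I_b$ falls continuously and strictly from $H_b(s)=-\Lambda_b(s,\infty)$ to zero. Hence the least distance to a class $b$ sample, divided by $L$, converges in probability to a number $D_b(s)$. This number is:

- the limiting mean of $d/L$, if $R=0$;
- the root of $I_b(s,D)=R$, if $0<R<H_b(s)$;
- zero, if $R\ge H_b(s)$.

Put $F=D_1-D_2$. Class 1 is classified correctly in the limit if $F(\alpha)<0$, and class 2 is if $F(\beta)>0$. The cross entropy $H_b(s)$ is affine in $s$, with $H_2(\alpha)>H_1(\alpha)$ and $H_1(\beta)>H_2(\beta)$.

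*Case $R=0$.* Here $F(s)=\sum_iv_i(\alpha_i-\beta_i)(1-2s_i)$, so $F(\alpha)<F(\beta)$. One of the two required inequalities follows.

*Case $R\ge\min(H_1(\alpha),H_2(\beta))$.* By symmetry, suppose $R\ge H_1(\alpha)$. If $R<H_2(\alpha)$, then $F(\alpha)<0$. Otherwise, for $z$ from class 1, we have $NP_1(z)\to\infty$ and $P_2(z)/P_1(z)\to0$. With probability tending to one, the samples then contain exact copies of $z$, and a randomly chosen copy is from class 1.

*Remaining case.* Now $0<R<H_b(s)$ for both $b$, on the whole segment from $\beta$ to $\alpha$. Since $\Lambda_b$ has a positive second derivative in $\lambda$, both $D_b(s)$ and the maximizing $\lambda_b(s)>0$ are smooth there. With $\psi(y)=1/(1+e^{-y})$,

$$D_b(s)=\sum_iv_i\big[s_i\,\psi(-h_{bi}-\lambda_bv_i)+(1-s_i)\,\psi(h_{bi}-\lambda_bv_i)\big]. \tag{9}$$

If $\lambda_1\ge\lambda_2+1$, termwise comparison in (9) gives $D_1<D_2$. If $\lambda_1\le\lambda_2-1$, it gives $D_1>D_2$. Thus $|\lambda_1-\lambda_2|<1$ at every zero of $F$.

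Differentiating $I_b(s,D_b(s))=R$ gives

$$\frac{\partial D_b}{\partial s_i}=-\frac1{\lambda_b}\frac{\partial\Lambda_b}{\partial s_i}=v_i-v_i\int_{-1}^1\psi(h_{bi}+r\lambda_bv_i)\,dr .$$

At a zero of $F$, the argument of $\psi$ for $b=1$ exceeds that for $b=2$ by $v_i(1+r(\lambda_1-\lambda_2))>0$. Hence every partial derivative of $F$ is negative there.

Along the segment from $\beta$ to $\alpha$, then, $F$ has a negative derivative at each of its zeros. It follows that $F(\beta)\le0$ implies $F(\alpha)<0$. ∎

Suppose that costs are assigned by a fixed positive function of $|w_i|$. By Theorems 2 and 4, the rule with $K=1$ has $\limsup P_e\le1/2$ on all repeated problems with nonzero weights, for all sample sizes, if and only if that function is a constant multiple of $|w_i|$.

## Section V

## THE LARGEST ERROR PROBABILITY FOR A GIVEN SAMPLE SIZE

Let $P^*(N)$ be the supremum of $P_e$ over all problems in all dimensions, for Hamming distance and $K=1$.

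**Theorem 5.** *We have $P^*(1)=1/2$, and $P^*(N)>1/2$ for every $N\ge2$. There are absolute constants $c,C>0$ such that*

$$N^{-C}\le1-P^*(N)\le N^{-c},\qquad N\ge2. \tag{10}$$

### 5.1 SMALL SAMPLES

Let $N=1$, with sample $x$ from class 1 and sample $y$ from class 2. The decision depends on the sum of independent terms
$$d(z,x)-d(z,y)=\sum_i(1-2z_i)(x_i-y_i).$$
We may assume $\alpha_i\ge\beta_i$. Then $x_i-y_i$ is at least as likely to be $1$ as $-1$, so changing $z_i$ from 0 to 1 makes the sum stochastically smaller. Thus $g$ is nondecreasing, and $P_e\le1/2$ by (2). Identical classes give equality.

Now let $N\ge2$. Take one component with probabilities $(\alpha,\beta)$ and $m$ further components with probabilities $(\mu/m,0)$. Zero probabilities may be used because $P_e$ is continuous in the parameters.

Let $m\to\infty$. With probability tending to one, $z$ shares no ones with any sample on the further components. Up to a common constant, each distance then equals the mismatch in the first component, plus an independent Poisson variable of mean $\mu$ for each class 1 sample. The limiting $g$ depends only on $z_1$, and

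$$P_e\to\tfrac12-\tfrac12(\alpha-\beta)\,[g(1)-g(0)]. \tag{11}$$

First take $\alpha=\beta=1/3$. A sample matches $z_1$ with probability $u$, where $u=1/3$ if $z_1=1$ and $u=2/3$ if $z_1=0$.

Suppose that just one Poisson variable is nonzero, and that it equals 1. The affected sample can be selected only if it matches $z_1$ and no other sample does, in which case all $2N$ samples tie. It is therefore selected with probability
$$\pi=\frac{u(1-u)^{2N-1}}{2N}.$$
The other samples are exchangeable, so

$$g(z_1)=\frac{1-N\mu}{2}+N\mu\,\frac{N-1+N\pi}{2N-1}+O(\mu^2).$$

The value of $\pi$ for $z_1=1$ is $2^{2N-2}$ times its value for $z_1=0$. Hence $g(1)>g(0)$ for small $\mu>0$. This remains true when $\alpha$ is lowered slightly below $\beta$. The limit in (11) then exceeds $1/2$, so $P^*(N)>1/2$.

### 5.2 THE RATE OF APPROACH TO ONE

Theorem 2 gives the upper bound in (10) for large $N$. After $c$ is reduced, Section 5.1 covers the remaining values of $N$.

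For the lower bound, name the classes so that
$$V=\sum_i\beta_i(1-\beta_i)\le\sum_i\alpha_i(1-\alpha_i).$$
Let $z$ come from class 2, and let $y$ be the first class 2 sample. Put $\ell=\log8N$, and let $A$ be a large absolute constant. It suffices to show that $z$ is classified correctly with probability at least $e^{-O(\ell)}$.

*Case $V\le A\ell$.* Here
$$P\{y=z\}=\prod_i\big[1-2\beta_i(1-\beta_i)\big]\ge e^{-4V}\ge e^{-4A\ell}.$$
When $y=z$, the sample $y$ is selected with probability at least $1/(2N)$.

*Case $V>A\ell$.* For a class 1 sample $x$, the distance $d(z,x)$ is a sum of independent Bernoulli variables with mean
$$M=\sum_i\big[\alpha_i(1-\alpha_i)+\beta_i(1-\beta_i)+(\alpha_i-\beta_i)^2\big]\ge2V .$$
Chernoff's bound gives $P\{d(z,x)\le M-\sqrt{2M\ell}\}\le e^{-\ell}$, and this threshold increases with $M$ for $M\ge\ell/2$. So with probability at least $7/8$, every class 1 sample is farther from $z$ than $2V-2\sqrt{V\ell}$.

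The conditional mean $E[d(z,y)\mid z]$ has expectation $2V$ and variance at most $V$. It is therefore at most $2V+2\sqrt V$ with probability at least $3/4$. These two events occur together with probability at least $5/8$, and neither involves $y$. Given both, the decision is correct if $d(z,y)$ falls at least $4\sqrt{V\ell}$ below its conditional mean.

Given $z$, the distance $d(z,y)$ is a sum of independent Bernoulli variables with total variance $V$. Each has variance at most $1/4$, so we can divide them into $h=\lceil\ell\rceil$ blocks, each of variance at least $V/(2h)\ge A/4$.

By the Berry-Esseen theorem [7, Section XVI.5], the distribution function of a standardized block sum differs from the normal distribution function $\Phi$ by $O(A^{-1/2})$. For large $A$, each block thus falls six standard deviations below its mean with probability at least $\Phi(-6)/2$.

All blocks do so with probability at least $(\Phi(-6)/2)^h=e^{-O(\ell)}$. The total deviation is then at least $6\sqrt{Vh/2}\ge4\sqrt{V\ell}$. This proves Theorem 5. ∎

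## Section VI

## CONCLUSIONS

For two equally likely classes of independent binary patterns, with $N$ samples from each, we have shown the following.

- With Hamming distance, nonzero weights of equal magnitude guarantee $P_e\le1/2$ for every $N$ and $K$ (Section II).
- Any two different magnitudes permit $P_e\to1$, with Bayes error tending to zero, on sparse repeated problems with exponentially many samples (Section 4.1).
- For each $\delta\in(0,1)$, the failure can occur for all monotone similarities and all $K\le N^{1-\delta}$ at once, with equal mean numbers of ones in the two classes (Section 4.2).
- Among positive costs determined by the magnitudes of the weights, only proportional costs exclude it on repeated problems when $K=1$ (Section 4.3).
- For Hamming distance and $K=1$, two samples per class already permit an error above $1/2$. The worst-case probability of a correct decision lies between two negative powers of $N$ (Section V).

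The examples are very large, and we make no claim about how often the failure occurs at practical sizes. The following problems remain.

- Determine the best exponents in (10).
- Decide how far from 0 and 1 the probabilities $\alpha_i,\beta_i$ can be in a sequence of problems with $P_e\to1$.
- Find a bound for proportional costs that holds uniformly over all problems and sample sizes.
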